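\documentclass[aps,pre,nofootinbib,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\erfc}{erfc}
\newcommand\R{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\cH{\mathcal H}
\newcommand\cF{\mathcal F}

\begin{document}

\title{Universality of complex spacing ratios in the toric unitary ensemble\\ and in other non-Coulomb log-gases at $\beta=2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
S\'a, Ribeiro, and Prosen proposed the toric unitary ensemble as a boundary-free model for the complex spacing ratios of Ginibre matrices. Its pair interaction is not the Coulomb interaction, and the equality of the two large-$N$ limits has remained unproved. We prove it, with an error of at most $(\log N)^C/N$ in total variation. More generally, we consider gases at $\beta=2$ on a closed surface or in the plane, in a $C^{2,\alpha}$ external field (confining in the plane). The pair interaction may differ from the Coulomb one by a term of any sign and size that is bounded together with two derivatives and obeys scaling bounds on the next two. We show that the empirical distribution of the spacing ratios always converges to the Ginibre law. If the interaction is also coercive, all local correlation functions converge to those of the Ginibre ensemble at every bulk point and every regular edge point. This includes the logarithm of the chordal distance on any smooth closed surface in Euclidean space.
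\end{abstract}

\maketitle

\section{Introduction}

Dissipative systems are described by non-Hermitian operators, whose eigenvalues fill a region of the complex plane. The shape of this region and the density within it are specific to the system. The correlations between nearby eigenvalues, on the other hand, are expected to be shared by large classes of systems \cite{GHS}. The basic example of such a class is represented by the Ginibre ensemble \cite{Ginibre}.

A convenient probe of these correlations, which requires no knowledge of the density, is the complex spacing ratio of S\'a, Ribeiro, and Prosen \cite{SRP},
\begin{equation}\label{eq:csr}
z_k=\frac{x_k^{\rm NN}-x_k}{x_k^{\rm NNN}-x_k}\,.
\end{equation}
Here $x_k^{\rm NN}$ and $x_k^{\rm NNN}$ are the two points closest to $x_k$, in that order. Dusa and Wettig \cite{DW} computed the limiting Ginibre distribution $P$ of this ratio to high precision by means of a finite-$N$ approximation. Akemann \emph{et al.}\ \cite{Akemann} identified that approximation with the ensemble conditioned on an eigenvalue at the origin. Ratio distributions in the classes AI$^\dagger$ and AII$^\dagger$ have since been derived \cite{Kawabata} from the joint densities found in \cite{XCR}.

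Ginibre matrices themselves approach $P$ slowly, like $1/\sqrt N$ according to the numerical results of \cite{DW}, because their spectrum has a boundary. To remove the boundary, Ref.~\cite{SRP} introduced the toric unitary ensemble (TUE), which consists of $N$ points on the torus $(\R/2\pi\mathbb Z)^2$ with joint density proportional to
\begin{equation}\label{eq:TUE}
\prod_{j<k}\bigl[2-\cos(\vartheta_j-\vartheta_k)-\cos(\varphi_j-\varphi_k)\bigr]\,.
\end{equation}
Both \cite{SRP} and \cite{DW} take this ensemble to have the limit $P$, and the toric surmises rest on this assumption. To our knowledge it has not been proved. Each factor in \eqref{eq:TUE} is, up to a constant, a squared chordal distance on the Clifford torus in $\R^4$. Its logarithm is not the Coulomb potential of the torus. The difference is of order one for a typical pair and is not smooth at short distances, and the Vandermonde determinant behind the usual calculations is lost.

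This raises a general question: does Ginibre statistics require the exact Coulomb interaction, or only its singularity? On the real line the analogous question was answered for a class of smooth perturbations by G\"otze and Venker \cite{GV} in the bulk and by Kriecherbauer and Venker \cite{KV} at the edge. In two dimensions, universality with respect to the \emph{external field} is known for determinantal gases, both in the bulk \cite{AHM,Berman} and at the edge \cite{HW,CW}. There is also a variational description of averaged local statistics \cite{LS}, whose minimizer at $\beta=2$ was recently shown to be unique \cite{BL}. These two-dimensional results are formulated for the Coulomb interaction.

Our goal is to prove universality with respect to the \emph{interaction}. Under the regularity assumption (A) below, the spacing ratios of a gas at $\beta=2$ converge to $P$. We need no positivity of the interaction, no uniqueness of the macroscopic density, and no regularity of the region that the gas occupies. Under the additional stability assumption (S) we obtain all local correlation functions at every bulk point and every regular edge point. For the TUE we also obtain a rate of convergence.

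In Sec.~\ref{sec:results} we define the ensembles and state the theorems. In Sec.~\ref{sec:rigidity} we show that the potential of a typical configuration is within $O(\log N)$ of an equilibrium potential. In Sec.~\ref{sec:local} we condition on the particles outside a small disk. The gas inside is then almost determinantal, and we find its kernel by interpolating at the points of one typical configuration. Section~\ref{sec:ratios} treats the spacing ratios, and Sec.~\ref{sec:summary} contains a summary.

\section{Ensembles and main results}
\label{sec:results}

Let $M$ be a smooth, closed, connected Riemannian surface or the Euclidean plane, with distance $d$, area element $dx$, and Laplacian $\Delta$. Put $b=4\pi/\mathrm{area}(M)$, so that $b=0$ in the plane. The Coulomb kernel $G$ is $-\log|x-y|$ in the plane. On a closed surface it is the symmetric Green function, $\Delta_xG(x,y)=-2\pi\delta_y+b/2$. In an isothermal coordinate $u$, the function $G+\log|u-u'|$ is smooth. For a kernel $g$ and signed measures $\sigma,\sigma'$ we write $g\sigma=\int g(\cdot,y)\,d\sigma(y)$ and $(\sigma',g\sigma)=\int g\sigma\,d\sigma'$. We call $\sigma$ neutral if $\sigma(M)=0$.

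We consider $N$ particles on $M$ with joint density proportional to
\begin{equation}\label{eq:gas}
\exp\Bigl\{-\sum_{i\ne j}g(x_i,x_j)-N\sum_iV(x_i)\Bigr\}\,,\qquad g=G+h\,.
\end{equation}
The density vanishes quadratically when two particles meet, which is the meaning of $\beta=2$. The functions $h$ and $V$ do not depend on $N$, and we always assume the following.

\medskip\noindent\textbf{(A)} The kernel $h$ is symmetric, continuous, and $C^4$ off the diagonal. There its derivatives in both variables satisfy
\begin{equation}\label{eq:A}
|\nabla^kh|\le C\quad(k=0,1,2)\,,\qquad |\nabla^kh|\le C\bigl(1+d(x,y)^{2-k}\bigr)\quad(k=3,4)\,.
\end{equation}
The field $V$ is locally $C^{2,\alpha}$ for some $\alpha\in(0,1)$. In the plane, $\liminf_{|x|\to\infty}V(x)/\log|x|>2$.

\medskip\noindent
In particular $h\in C^{1,1}(M\times M)$. For some results we also need stability, i.e., coercivity of the interaction.

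\medskip\noindent\textbf{(S)} For each compact set in $M$ there is a $c>0$ such that $(\sigma,g\sigma)\ge c\,(\sigma,G\sigma)$ for all neutral $\sigma$ of bounded density supported in that set.

\medskip\noindent
Lemma~\ref{lem:chordal} below shows that $g=-\log|x-y|$ satisfies \eqref{eq:A} and (S) on every smooth closed connected surface embedded in a Euclidean space. In the plane, both hold for $h=h_0(x-y)$ if $h_0$ is an even real Schwartz function with $2\pi+|k|^2\hat h_0(k)>0$ for all $k$, by Plancherel's theorem.

The limits are the determinantal processes on $\CC$ with kernels
\begin{equation}\label{eq:kernels}
K_{\rm bulk}(w,w')=\frac1\pi e^{w\bar w'-|w|^2/2-|w'|^2/2}\,,\qquad
K_{\rm edge}(w,w')=\frac12\erfc\Bigl(\frac{w+\bar w'}{\sqrt2}\Bigr)K_{\rm bulk}(w,w')\,.
\end{equation}
The first defines the Ginibre process. If $z(w)$ is the spacing ratio of its point $w$, then $P$ is defined by
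\begin{equation}\label{eq:P}
\int f\,dP=\mathbb E\sum_{|w|<1}f(z(w))\,.
\end{equation}
Equivalently, $P$ is the law of $z(0)$ given that $0$ is a point of the process. By the identification in \cite{Akemann}, this is the limit computed in \cite{DW}.

On a surface we choose the neighbors in \eqref{eq:csr} by the distance $d$ and replace $y-x_k$ by the tangent vector $\exp_{x_k}^{-1}y$. If $M$ is not orientable, $z_k$ is defined only up to complex conjugation, and we take test functions with $f(\bar z)=f(z)$.

\begin{theorem}\label{thm:ratio}
Assume (A). For every continuous function $f$ on the closed unit disk,
\[
\frac1N\sum_{k=1}^Nf(z_k)\longrightarrow\int f\,dP\qquad\text{in probability as }N\to\infty\,.
\]
\end{theorem}

To describe the statistics at a given point we recall some potential theory \cite{ST,HM,BermanEq}. Let $F$ be locally $C^{1,1}$, with $F-V$ bounded. The functional $(\lambda,G\lambda)+\int F\,d\lambda$ has a unique minimizer $\lambda_F$ among probability measures, and its support is compact. For a suitable constant $c_F$ the function $\zeta_F=2G\lambda_F+F-c_F$ is nonnegative and vanishes on $\supp\lambda_F$. It lies locally in $W^{2,s}$ for every finite $s$, and
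\begin{equation}\label{eq:obstacle}
d\lambda_F=\frac{\Delta F+b}{4\pi}\,\mathbf 1_{\{\zeta_F=0\}}\,dx\,,\qquad
\Delta\zeta_F=(\Delta F+b)\,\mathbf 1_{\{\zeta_F>0\}}\,.
\end{equation}

The functional $(\mu,g\mu)+\int V d\mu$ also has a minimizer $\mu$, by lower semicontinuity and the growth of $V$. Its first variation shows that $\mu=\lambda_F$ with $F=V+2h\mu$, and we write $\zeta_\mu$ for the corresponding $\zeta_F$. Thus $\mu$ has bounded density, and under (S) it is unique by strict convexity. For any compactly supported probability measure $\lambda$ of bounded density we put
\begin{equation}
q_\lambda=\Delta(V+2h\lambda)+b\,.
\end{equation}
By \eqref{eq:A} this function is locally $C^\alpha$, with a norm controlled by the bound on the density.

Let $q_\mu(p)>0$. We call $p$ a \emph{bulk point} if $\zeta_\mu=0$ near $p$. We call it a \emph{regular edge point} if, near $p$, the set $\{\zeta_\mu=0\}$ is the closed region on one side of a $C^{1,\alpha}$ curve through $p$. Let $u$ be an isothermal coordinate centered at $p$, with metric $e^{\omega}|du|^2$ and $\omega(p)=0$. At an edge point we let the positive real axis point along the outward normal. The microscopic coordinate is $w=u\sqrt{Nq_\mu(p)/4}$.

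\begin{theorem}\label{thm:local}
Assume (A) and (S). For every $k$, the $k$-point correlation function of the gas in the coordinate $w$ converges locally uniformly to $\det[K(w_i,w_j)]_{i,j=1}^k$. Here $K=K_{\rm bulk}$ at a bulk point and $K=K_{\rm edge}$ at a regular edge point. At a bulk point, the restrictions of the gas and of the Ginibre process to $|w|\le\log N$ differ by $O\bigl((\log N)^CN^{-\alpha/2}\bigr)$ in total variation, for some constant $C$.
\end{theorem}

\begin{theorem}\label{thm:TUE}
The TUE satisfies (A) and (S), and every point of the torus is a bulk point. The law $P^{(N)}_{\rm TUE}$ of the spacing ratio $z_1$ satisfies, for some constant $C$,
\[
\bigl\|P^{(N)}_{\rm TUE}-P\bigr\|_{\rm TV}=O\bigl((\log N)^C/N\bigr)\,.
\]
\end{theorem}

In the proofs $N$ is large. The constants $C,c>0$ may change from line to line, but they never depend on $N$ or on the configuration.

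\section{Derivation of the rigidity estimate}
\label{sec:rigidity}

The idea of this section is that each particle nearly minimizes the potential of the others, and that the maximum principle turns this into a uniform bound. For Coulomb gases, mean-value arguments of this kind were used by Ameur \cite{Ameur} and Thoma \cite{Thoma}. Logarithmic bounds on the Coulomb potential in the bulk are proved in \cite{LLZ,Peilen}.

\subsection{Good configurations}

Define
\begin{equation}
U(x)=NV(x)+2\sum_jg(x,x_j)\,,\qquad U_i(x)=NV(x)+2\sum_{j\ne i}g(x,x_j)\,.
\end{equation}
Given the other particles, $x_i$ has density $e^{-U_i}/\int e^{-U_i}dx$.

On a closed surface put $\Lambda_0=\Lambda=M$. In the plane we first confine the gas. Jensen's inequality on the unit disk gives $\int e^{-U_i}dx\ge e^{-CN}$. If $x_i$ has the largest modulus and this modulus is large, then for some $\gamma>0$
\[
U_i(x_i)\ge NV(x_i)-2N\log(2|x_i|)-CN\ge \gamma N\log|x_i|-CN\,.
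\]
Hence all particles lie in a fixed large closed disk $\Lambda_0$ with probability at least $1-Ne^{-N}$. Similarly, comparing $\zeta_F$ at a point of $\supp\lambda_F$ of largest modulus with its mean over the unit disk, we may choose $\Lambda_0$ to contain $\supp\lambda_F$ whenever $|F-V|\le2\sup|h|$. Let $\Lambda$ be the concentric disk of twice the radius. When we integrate by parts against a measure supported in $\Lambda$, the test function is tacitly multiplied by a fixed smooth cutoff equal to $1$ near $\Lambda$.

Let $m_i=\min_\Lambda U_i$ and fix $B\ge2$. A configuration is \emph{good} if, for all $i\ne j$,
\begin{equation}\label{eq:good}
x_i\in\Lambda_0\,,\qquad d(x_i,x_j)\ge N^{-B}\,,\qquad U_i(x_i)\le m_i+B\log N\,.
\end{equation}
For a small coordinate disk $D\subset\Lambda$, it is \emph{$D$-good} if in addition $d(x_i,\partial D)\ge N^{-B}$ for all $i$. All our coordinates are obtained from a fixed finite isothermal atlas by complex affine maps.

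\begin{lemma}\label{lem:good}
For each $A>0$ there is a $B$ such that, for every $D$, the configuration is $D$-good with probability at least $1-N^{-A}$.
\end{lemma}

\begin{proof}
By (A), $\Delta U_i\le CN$ near $\Lambda$ in the sense of distributions. Hence the mean of $U_i$ over a coordinate disk of radius $N^{-1/2}$ around a minimizer in $\Lambda$ is at most $m_i+C$. Jensen's inequality gives $\int e^{-U_i}dx\ge cN^{-1}e^{-m_i}$. On $\Lambda$ the conditional density of $x_i$ is therefore at most $CNe^{m_i-U_i}\le CN$. A union bound over particles and pairs shows that the probability of failure is at most $Ne^{-N}+CN^{3-2B}+CN^{2-B}$.
\end{proof}

Fix a good configuration and let $m=\min_\Lambda U$ and $\delta=N^{-B-1}$. Spread each particle uniformly over the geodesic disk of radius $\delta$ around it, and call the resulting measure of mass $N$ by the name $\nu$. Put $U^\nu=NV+2g\nu$.

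Let $x\in\Lambda$, and let $x_{j(x)}$ be a particle nearest to $x$. All other particles are at distance at least $N^{-B}/2$, so spreading any one of them changes its potential at $x$ by $O(\delta N^B)=O(1/N)$. The spread nearest particle contributes $O(\log N)$. Thus
\begin{equation}\label{eq:smear}
U^\nu(x)=U_{j(x)}(x)+O(\log N)\,,\qquad x\in\Lambda\,.
\end{equation}
In the same way, $U_i$ varies by $O(1)$ on the disk of radius $\delta$ around $x_i$. So $U_i\le m_i+C$ at some point of $\Lambda$ at distance at least $\delta$ from $x_i$, which gives $m\le m_i+C\log N$. Also $m_i\le m+C$, since $g\ge-C$ on $\Lambda\times\Lambda$. With \eqref{eq:good} and \eqref{eq:smear} we obtain
\begin{equation}\label{eq:frostman}
U_i(x_i)\le m+C\log N\,,\qquad U^\nu\le m+C\log N\ \text{ on }\supp\nu\,,\qquad U^\nu\ge m-C\log N\ \text{ on }\Lambda\,.
\end{equation}

\subsection{Comparison with an equilibrium measure}

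Let $\lambda$ be a probability measure on $\Lambda_0$ with density at most $C$, and let $\zeta$ be a function. We say that the good configuration is \emph{described by} $(\lambda,\zeta)$ if
\begin{equation}\label{eq:described}
\osc_M G(\nu-N\lambda)\le C\log N\,,\qquad U^\nu=m+N\zeta+O(\log N)\ \text{ on }\Lambda\,.
\end{equation}
Here $\osc$ is the supremum minus the infimum. Since $\Delta G\sigma=-2\pi\sigma$ for neutral $\sigma$, the first bound implies
\begin{equation}\label{eq:test}
\Bigl|\int f\,d(\nu-N\lambda)\Bigr|\le C\log N\int|\Delta f|\,dx
\end{equation}
for all compactly supported $f\in W^{2,1}$.

\begin{proposition}\label{prop:rigid}
(a) Every good configuration is described by $(\lambda_F,\zeta_F)$, where $F=V+2h\nu/N$.

(b) If (S) holds, every good configuration is also described by $(\mu,\zeta_\mu)$.
\end{proposition}

\begin{proof}
(a) The density of $\lambda_F$ is uniformly bounded by \eqref{eq:A} and \eqref{eq:obstacle}. Put $\Phi=2G(\nu-N\lambda_F)+Nc_F-m$, so that
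\[
U^\nu=m+N\zeta_F+\Phi\,.
\]
By \eqref{eq:frostman}, $\Phi\le C\log N$ on $\supp\nu$, because $\zeta_F\ge0$. Likewise $\Phi\ge-C\log N$ on $\supp\lambda_F$, where $\zeta_F=0$. The function $\Phi$ is continuous, subharmonic off $\supp\nu$, and superharmonic off $\supp\lambda_F$. In the plane it is harmonic at infinity by neutrality. The maximum principle gives $|\Phi|\le C\log N$ on $M$.

(b) Put $\kappa=\nu-N\lambda_F$ and $\tau=N(\lambda_F-\mu)$. Then $N(\zeta_F-\zeta_\mu)=2g\tau+2h\kappa+\text{const}$, while
\[
\int(\zeta_F-\zeta_\mu)\,d\tau=-N\int\zeta_F\,d\mu-N\int\zeta_\mu\,d\lambda_F\le0\,.
\]
Together with (S) this gives
\begin{equation}\label{eq:stab}
c\,(\tau,G\tau)\le(\tau,g\tau)\le-(\tau,h\kappa)\,.
\end{equation}
We apply \eqref{eq:test} to $h(x,\cdot)$ and $\nabla_xh(x,\cdot)$. Since $1/d$ is locally integrable, \eqref{eq:A} gives $|h\kappa|+|\nabla h\kappa|\le C\log N$. Moreover, $2\pi(\tau,G\tau)=\|\nabla G\tau\|_2^2$, so
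\[
\Bigl|\int f\,d\tau\Bigr|\le C\|\nabla f\|_2\,(\tau,G\tau)^{1/2}\,.
\]
With $f=h\kappa$, Eq.~\eqref{eq:stab} yields $(\tau,G\tau)^{1/2}\le C\log N$. With $f=h(x,\cdot)$ we then get $|h\tau|\le C\log N$. Hence $h(\nu-N\mu)=h\kappa+h\tau=O(\log N)$, and
\[
U^\nu=N\zeta_\mu+2G(\nu-N\mu)+\text{const}+O(\log N)\,.
\]
The argument of part (a) now applies to $\mu$.
\end{proof}

\section{Local statistics}
\label{sec:local}

Let $p$ lie within distance $1$ of $\Lambda_0$, and let $u$ be an isothermal coordinate centered at $p$ with $\omega(p)=0$. Put
\[
r=(\log N)^3/\sqrt N\,,\qquad D=D_p=\{|u|<r\}\,.
\]
We condition on the \emph{exterior configuration}, i.e., on the set of particles outside $D$. This also fixes the number $n$ of particles inside. Such a conditioning was used for Hermitian matrices by Erd\H os, Ram\'irez, Schlein, and Yau \cite{ERSY}. To treat both regimes together we set $T=\R$ in the bulk and $T=(-\infty,0]$ at the edge, and write $K_T$ for the corresponding kernel in \eqref{eq:kernels}.

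\begin{proposition}\label{prop:local}
Fix $q_0>0$. Suppose that an exterior configuration can be completed to a $D$-good configuration described by a pair $(\lambda,\zeta)$ with $q:=q_\lambda(p)\ge q_0$. Suppose also that, in the coordinate $w=u\sqrt{Nq/4}$,
\begin{equation}\label{eq:profile}
N\zeta=2\dist(\re w,T)^2+O(\log N)\quad\text{on }D\,.
\end{equation}
Then the conditional law of the particles in $D$ has density $e^{O(\varepsilon_N)}$ with respect to a determinantal process, where
\begin{equation}\label{eq:eps}
\varepsilon_N=(\log N)^C\bigl[N^{-1}+\osc_D(e^\omega q_\lambda)\bigr]\,.
\end{equation}
The kernel of this process converges to $K_T$ locally uniformly. If $T=\R$ and $R=O(\log N)$, the conditional law restricted to $|w|\le R$ is within $O(\varepsilon_N)$ of the Ginibre process in total variation. These statements are uniform in $p$ and in the exterior configuration.
\end{proposition}

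Note that $\varepsilon_N\le(\log N)^CN^{-\alpha/2}$, with a larger $C$, and that (S) is not assumed. The proof takes up the next two subsections. In the coordinate $w$, the disk $D$ has a radius $L$ comparable to $(\log N)^3$. We fix one completion as in the hypothesis and denote its points in $D$ by $w_1,\dots,w_n$. Applying \eqref{eq:test} to a bump function at scale $r$ gives
\begin{equation}\label{eq:n}
n\le C(\log N)^6\,.
\end{equation}

\subsection{Reduction to a determinantal process}

The field acting on the interior particles is $W=NV+2\sum_{x_j\notin D}g(\cdot,x_j)$. With $\sigma=\nu-N\lambda$, computed from the fixed completion, we have
\begin{equation}\label{eq:W}
W=\Bigl[N(V+2h\lambda)+2\sum_{x_j\notin D}G(\cdot,x_j)\Bigr]+2h\sigma-2\sum_{x_j\in D}h(\cdot,x_j)+O(N\delta)\,.
\end{equation}
In $D$ the bracket has Laplacian $Nq_\lambda-nb$. Its Euclidean Laplacian in $w$ is therefore $4+O(\eta)$, where $\eta=\osc_D(e^\omega q_\lambda)+n/N$. Subtracting the Green potential of the error in $D$, we see that the bracket equals $2(\re w)^2$ plus a harmonic function plus $O(L^2\eta)$. The last sum in \eqref{eq:W} is affine up to $O(nr^2)$, since $h\in C^{1,1}$.

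For the term $h\sigma$, take $x\in D$ and consider the Taylor remainder
\[
f(y)=h(x,y)-h(p,y)-u(x)\cdot\nabla_uh(p,y)\,.
\]
By \eqref{eq:A}, $|\Delta f|\le Cr^2(1+d(p,y)^{-2})$ if $d(p,y)>4r$, and $|\Delta f|\le C(1+r/d(p,y))$ otherwise. Hence $\int|\Delta f|\le Cr^2\log N$, and \eqref{eq:test} shows that $h\sigma$ is affine on $D$ up to $O(r^2\log^2N)$.

The interaction of two interior particles at $w$ and $w'$ is
\begin{equation}\label{eq:pair}
g=-\log|w-w'|+\text{const}+\ell(w)+\ell(w')+O(r^2)\,,
\end{equation}
where the constant is $O(\log N)$ and $\ell$ is real-linear and $O(r)$ on $D$. The exponent $\omega$ of the area element is also linear up to $O(r^2)$.

We collect all harmonic terms, including $2(n-1)\ell$ and the linear part of $-\omega$, into $2\re\phi$ with $\phi$ holomorphic in $D$. The conditional density of the interior positions $v_1,\dots,v_n$ is then proportional to
\begin{equation}\label{eq:cond}
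e^{O(\varepsilon_N)}\prod_{i<j}|v_i-v_j|^2\prod_i\bigl|e^{-\phi(v_i)}\bigr|^2e^{-2(\re v_i)^2}\,.
\end{equation}
Since $nr\to0$, we also have $W=2(\re w)^2+2\re\phi+O(1)$.

From now on, norms and inner products refer to the measure $e^{-2(\re w)^2}d^2w$, restricted to the set shown as a subscript. Let $\cH\subset L^2(D)$ consist of the polynomials of degree less than $n$ multiplied by $e^{-\phi}$, and let $k_N$ be its reproducing kernel. Without its first factor, \eqref{eq:cond} is the determinantal process with kernel $k_N(w,w')e^{-(\re w)^2-(\re w')^2}$.

We have no explicit expression for $\phi$ or $n$. The fixed completion supplies the information we need instead. Define
\begin{equation}
E(w)=c_Ee^{-\phi(w)}\prod_{j=1}^n(w-w_j)\,.
\end{equation}
The functions $E(w)/(w-w_j)$ form a basis of $\cH$. By \eqref{eq:pair} we can choose $c_E$ such that, on $D$,
\begin{equation}\label{eq:EU}
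|E(w)|^2e^{-2(\re w)^2}=e^{m-U+O(1)}\,,\qquad
\Bigl|\frac{E(w)}{w-w_j}\Bigr|^2e^{-2(\re w)^2}=e^{m-U_j+O(\log N)}\,.
\end{equation}
Put $\psi(w)=(\re w)^2-\dist(\re w,T)^2$. We claim that
\begin{subequations}
\begin{align}
|E(w)|+|E(w)/(w-w_j)|&\le N^Ce^{\psi(w)}&&\text{for }w\in D\,,\label{eq:E1}\\
|E(w)|&\ge N^{-C}e^{\psi(w)}&&\text{if }|w|\le L/2\text{ and }\min_j|w-w_j|\ge1/N\,,\label{eq:E2}\\
|E'(w_j)|&\ge N^{-C}e^{(\re w_j)^2}&&\text{for all }j\,.\label{eq:E3}
\end{align}
\end{subequations}
Indeed, \eqref{eq:smear}, \eqref{eq:described}, and \eqref{eq:profile} give $U_{j(x)}(x)=m+2\dist(\re w,T)^2+O(\log N)$. Since $g=-\log d+O(1)$ on $\Lambda\times\Lambda$, both $U(x)$ and every $U_j(x)$ are at least $U_{j(x)}(x)-C$. This proves \eqref{eq:E1}. At the points considered in \eqref{eq:E2} we have $U(x)\le U_{j(x)}(x)+C\log N$, which proves that bound. Finally, \eqref{eq:E3} follows from \eqref{eq:EU} and the first inequality in \eqref{eq:frostman}.

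\subsection{Convergence of the kernel}

Let $\cF$ be the Fock space of entire functions with finite norm on $\CC$. Its reproducing kernel is $k(w,w')=\pi^{-1}e^{(w+\bar w')^2/2}$. The Bargmann transform
\begin{equation}
f_a(w)=(2/\pi^3)^{1/4}\int_\R a(t)\,e^{2tw-t^2}dt
\end{equation}
is unitary from $L^2(\R)$ onto $\cF$. Let $\cF_T$ be the image of $L^2(T)$. Its reproducing kernel is
\[
k_T(w,w')=(2/\pi^3)^{1/2}\int_Te^{2t(w+\bar w')-2t^2}dt\,.
\]
Evaluating the integral shows that $k_T(w,w')e^{-(\re w)^2-(\re w')^2}$ equals $K_T(w,w')$ up to conjugation by a phase, which does not affect the process. It thus suffices to prove $k_N\to k_T$.

If $f$ is holomorphic on the disk $Q$ of center $w'$ and radius $s$, the mean value property gives
\begin{equation}\label{eq:mean}
\langle f,k(\cdot,w')\rangle_Q=(1-e^{-s^2})f(w')\,,\qquad
|f(w')|\le\frac{C\,e^{(\re w')^2}}{\min(s,1)}\,\|f\|_Q\,.
\end{equation}
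The next lemma, a smoothed form of Hermite's interpolation formula, produces elements of $\cH$.

\begin{lemma}\label{lem:interp}
Let $f\in\cF$ satisfy $|f|\le\theta e^\psi$ for $L/3\le|w|\le L/2$. Then there is an $f_N\in\cH$ with
\[
\|f_N-f\|_D\le N^C\theta+\|f\|_{\{|w|>L/3\}}\,.
\]
\end{lemma}

\begin{proof}
The interval $[L/3,L/2]$ contains a subinterval of length $3/N$ free of the numbers $|w_j|$. Let $\chi$ be a smooth radial function that decreases from $1$ to $0$ on the middle third of this subinterval, with $|\nabla\chi|\le CN$. Put
\[
J(w)=\frac1\pi\int\frac{f(v)\,\bar\partial\chi(v)}{E(v)\,(w-v)}\,d^2v\,,\qquad f_N=\chi f-EJ\,.
\]
Then $\bar\partial J=f\bar\partial\chi/E$. Extend $\chi f/E$ by zero outside $D$. The function $\chi f/E-J$ is meromorphic on $\CC$, has at most simple poles at the $w_j$, and vanishes at infinity. It is therefore a linear combination of the $1/(w-w_j)$, so $f_N\in\cH$. By \eqref{eq:E2}, $|J|\le N^C\theta$. Since $\psi\le(\re w)^2$, Eq.~\eqref{eq:E1} gives $\|EJ\|_D\le N^C\theta$.
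\end{proof}

\emph{The bulk.} Let $|w'|\le L/8$ and $f=k(\cdot,w')e^{-(\re w')^2}$. Then $|f|e^{-\psi}=\pi^{-1}e^{-|w-w'|^2/2}$, and Lemma~\ref{lem:interp} gives $f_N\in\cH$ with $\|f_N-f\|_D\le e^{-cL^2}$. Using \eqref{eq:mean} with $s=L/2$, we find for every $f'\in\cH$ that
\[
\langle f',f_N\rangle_D=f'(w')e^{-(\re w')^2}+O(e^{-cL^2})\|f'\|_D\,.
\]
Thus $k_N(\cdot,w')e^{-(\re w')^2}$ is within $O(e^{-cL^2})$ of $f_N$ in norm, and hence of $f$. Another application of \eqref{eq:mean} yields
\begin{equation}\label{eq:bulkrate}
|k_N(w,w')-k(w,w')|\,e^{-(\re w)^2-(\re w')^2}\le Ce^{-cL^2}\,,\qquad|w|,|w'|\le L/8\,.
\end{equation}

By inclusion-exclusion, the total variation distance between two processes on a set $Q$ with correlation functions $\rho_j$ and $\rho_j'$ is at most $\sum_j(2^j/j!)\int_{Q^j}|\rho_j-\rho_j'|$, provided the corresponding series for each process converges. Take $Q=\{|w|\le R\}$. Hadamard's inequality gives this convergence and, with \eqref{eq:bulkrate}, the bound $|\rho_j-\rho_j'|\le C^jj^{1+j/2}e^{-cL^2}$. The distance is therefore at most $\exp\{C(1+R^4)-cL^2\}$. For $R=O(\log N)$ this is smaller than any power of $1/N$, which proves Proposition~\ref{prop:local} in the bulk.

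\emph{The edge.} We first show that a dense subset of $\cF_T$ can be approximated from $\cH$. Let $a$ be compactly supported in $(-\infty,0)$ and satisfy the Gevrey bounds $|a^{(j)}|\le C^{j+1}(j!)^2$. Such functions are dense in $L^2(T)$, and $a(t)e^{-t^2}$ satisfies bounds of the same form. We integrate by parts $\lfloor c|w|^{1/2}\rfloor$ times and use $2t\re w\le\psi(w)+t^2$ for $t\le0$. This gives
\[
|f_a(w)|\le C\exp\bigl\{\psi(w)-c|w|^{1/2}\bigr\}\,.
\]
Since $\sqrt L/\log N\to\infty$, Lemma~\ref{lem:interp} provides $f_N\in\cH$ with $\|f_N-f_a\|_D\to0$.

Conversely, let $f_N\in\cH$ have bounded norms. By \eqref{eq:mean}, a subsequence converges locally uniformly, and weakly after extension by zero, to some $f\in\cF$. We show that $f\in\cF_T$. The completion is $D$-good, so $|w_j|\le L-N^{-C}$, and \eqref{eq:mean} gives $|f_N(w_j)|\le N^Ce^{(\re w_j)^2}$. We insert this bound, \eqref{eq:E1}, and \eqref{eq:E3} into Lagrange's formula
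\[
f_N(w)=\sum_j\frac{f_N(w_j)}{E'(w_j)}\,\frac{E(w)}{w-w_j}\,.
\]
The result is $|f_N|\le N^Ce^\psi$ on $D$.

On the half-disk $\{\re w\ge0,\ |w|\le L/2\}$ we thus have $|f_N|\le N^C$. On its diameter, \eqref{eq:mean} gives $|f_N|\le C$. The harmonic measure of the circular arc, seen from $w$, is $O(|w|/L)$. Since $\log|f_N|$ is subharmonic,
\[
\log|f_N(w)|\le C+C|w|\,\frac{\log N}L\,.
\]
Hence $f$ is bounded on the right half-plane.

We finish with the Paley--Wiener argument used by Cronvall and Wennman \cite{CW}. Write $f=f_a$ with $a\in L^2(\R)$. On the imaginary axis $f$ is a Fourier transform of $a(t)e^{-t^2}$, so it is square integrable there. A bounded holomorphic function on a half-plane with square-integrable boundary values belongs to the Hardy space $H^2$. Therefore $a=0$ on $(0,\infty)$, i.e., $f\in\cF_T$.

Now fix $w'$. The functions $k_N(\cdot,w')$ have bounded norms by \eqref{eq:mean}, so any subsequential limit $k_\infty$ lies in $\cF_T$. For a Gevrey function $a$ as above, with approximants $f_N$,
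\[
f_a(w')=\lim f_N(w')=\lim\langle f_N,k_N(\cdot,w')\rangle_D=\langle f_a,k_\infty\rangle_\CC\,.
\]
By density, $k_\infty=k_T(\cdot,w')$. Montel's theorem makes the convergence locally uniform in both variables. The argument applies to any sequence of points $p$ and exterior configurations satisfying the hypotheses, so it is uniform in them. This completes the proof of Proposition~\ref{prop:local}.

\subsection{Proof of Theorem~\ref{thm:local}}

By Proposition~\ref{prop:rigid}(b), every good configuration is described by $(\mu,\zeta_\mu)$. At a bulk point, \eqref{eq:profile} is trivial.

At a regular edge point, $\Delta_u\zeta_\mu=e^\omega q_\mu\in C^\alpha$ on the outer side of the curve. Each derivative $\partial_i\zeta_\mu$ vanishes on the curve and solves $\Delta_u\partial_i\zeta_\mu=\partial_i(e^\omega q_\mu)$ weakly on that side. Such solutions are $C^{1,\alpha}$ up to a $C^{1,\alpha}$ boundary \cite[Cor.~8.36]{GT}. The one-sided Hessian of $\zeta_\mu$ at $p$ annihilates the tangent vector and has trace $q_\mu(p)$. Hence
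\[
\zeta_\mu=\tfrac12q_\mu(p)\max(\re u,0)^2+O(|u|^{2+\alpha})\,.
\]
Since $Nr^{2+\alpha}\to0$, this gives \eqref{eq:profile}.

By Lemma~\ref{lem:good}, Proposition~\ref{prop:local} applies to all exterior configurations outside an event of probability at most $N^{-A}$. This proves the total variation bound. It also proves the convergence of the conditional correlation functions outside that event.

For any exterior configuration, the logarithm of the conditional density becomes subharmonic in each variable after adding $C|v_i|^2$, because $\Delta U_i\le CN$. By the sub-mean-value inequality on unit disks, the conditional $k$-point function is at most $(CN)^k$ on $|w|\le L-1$. The exceptional event thus contributes $O(N^{k-A})$, and we take $A=k+1$. \qed

\section{Spacing ratios}
\label{sec:ratios}

\subsection{General interactions}

We now prove Theorem~\ref{thm:ratio}. Without (S) we have no deterministic equilibrium measure to compare with. We use the random one of Proposition~\ref{prop:rigid}(a), which suffices because the ratios are scale invariant.

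We may assume $\int f\,dP=0$ and $|f|\le1$. Let $Q_p$ be the geodesic disk of radius $s=\log N/\sqrt N$ around $p$, and put
\[
Y_p=\frac1{\pi\log^2N}\sum_{x_k\in Q_p}f(z_k)\,.
\]
These disks have area $\pi s^2(1+o(1))$, so
\begin{equation}\label{eq:average}
\frac1N\sum_kf(z_k)=\int_MY_p\,dp+o(1)\,.
\end{equation}
For good configurations, only points $p$ within distance $1$ of $\Lambda_0$ contribute.

Fix a good configuration, and let $F=V+2h\nu/N$, $\lambda=\lambda_F$, and $\zeta=\zeta_F$. We first claim that
\begin{equation}\label{eq:qq}
\Delta F+b=q_\lambda+o(1)
\end{equation}
uniformly on $\Lambda$ and in the configuration. The difference at $x$ is $(2/N)\int\Delta_xh(x,y)\,d(\nu-N\lambda)(y)$. Split the integrand by a smooth cutoff at a fixed small distance $t$ from $x$. By \eqref{eq:A} and \eqref{eq:test}, the distant part contributes at most $C_t\log N/N$. The near part has a bounded integrand, and by \eqref{eq:test} its support has $(\nu+N\lambda)$-mass at most $CNt^2+C\log N$. Letting $N\to\infty$ and then $t\to0$ proves \eqref{eq:qq}.

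Applying \eqref{eq:test} to a bump function at scale $s$ gives
\begin{equation}\label{eq:Ybound}
|Y_p|\le C\sup_{D_p}\frac{d\lambda}{dx}+\frac C{\log N}\le C\,.
\end{equation}
Fix $\epsilon>0$. Each point $p$ is of one of three types.

\emph{Type 1: $q_\lambda(p)<\epsilon$, or $\zeta>0$ throughout $D_p$.} Equations \eqref{eq:obstacle}, \eqref{eq:qq}, and \eqref{eq:Ybound} give $|Y_p|\le C\epsilon+o(1)$, with $C$ independent of $\epsilon$.

\emph{Type 2: $q_\lambda(p)\ge\epsilon$, and $D_p$ meets the free boundary $\Gamma=\partial\{\zeta>0\}$.} By \eqref{eq:qq} and the uniform H\"older continuity of $q_\lambda$, we have $\epsilon/2\le\Delta F+b\le C$ on a disk around $p$ whose radius depends only on $\epsilon$. For nonnegative solutions of \eqref{eq:obstacle} with such bounds, the free boundary is uniformly porous \cite{Caffarelli,KKPS}. That is, in the concentric disk of half the radius, every small disk of radius $t$ centered on $\Gamma$ contains a disk of radius $c_\epsilon t$ disjoint from $\Gamma$. The $r$-neighborhood of a bounded set with this property has area $O(r^{\gamma})$ for some $\gamma=\gamma(\epsilon)>0$. The points of type 2 therefore have total area $o(1)$, uniformly in the configuration. By \eqref{eq:Ybound} they contribute $o(1)$ to $\int|Y_p|\,dp$.

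\emph{Type 3: $q_\lambda(p)\ge\epsilon$, and $\zeta=0$ throughout $D_p$.} Fix $p$. Consider any exterior configuration that has a $D_p$-good completion for which $p$ is of this type. Proposition~\ref{prop:local} applies with $T=\R$. Conditionally, the particles in $\{|u|\le3s\}$ are within $o(1)$ in total variation of a rescaled Ginibre process. In the units of that process, $Q_p$ is asymptotically a disk of radius comparable to $\log N$.

The Ginibre process is stationary, and it is mixing because its kernel decays off the diagonal. By the mean ergodic theorem and \eqref{eq:P},
\[
R^{-2}\sum_{|w|<R}f(z(w))\longrightarrow\int f\,dP=0\qquad\text{in }L^1\text{ as }R\to\infty\,.
\]
It remains to compare Euclidean and Riemannian ratios. Call a point $t$-regular if its three nearest Euclidean neighbors lie at distances $d_1<d_2<d_3\le1/t$, in the coordinate $w$, with $d_2/d_1\ge1+t$ and $d_3/d_2\ge1+t$. The intensity of Ginibre points that are not $t$-regular tends to zero with $t$. In the chart, $\exp_x^{-1}y=(u(y)-u(x))(1+o(1))$ uniformly on $D_p$. Thus at a $t$-regular point the two definitions select the same neighbors, and the ratios differ by $o(1)$.

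It follows that $Y_p\to0$ in conditional probability, uniformly over these exterior configurations and over $p$. By \eqref{eq:Ybound} and Lemma~\ref{lem:good}, the expectation of $|Y_p|$ on the event that the configuration is good and $p$ is of type 3 tends to zero.

Adding the three contributions, we obtain
\[
\limsup_{N\to\infty}\mathbb E\Bigl[\mathbf 1_{\rm good}\int_M|Y_p|\,dp\Bigr]\le C\epsilon\,.
\]
Since $\epsilon$ is arbitrary, Theorem~\ref{thm:ratio} follows from \eqref{eq:average} and Lemma~\ref{lem:good}. \qed

\subsection{Chordal interactions and the toric unitary ensemble}

\begin{lemma}\label{lem:chordal}
Let $M$ be a smooth closed connected surface embedded in a Euclidean space, with the induced metric, and let $g(x,y)=-\log|x-y|$. Then $h=g-G$ satisfies the conditions in (A), and $g$ satisfies (S).
\end{lemma}

\begin{proof}
Off the diagonal $h$ is smooth. Let $X$ be an isothermal parametrization. The function $|X(u+v/2)-X(u-v/2)|^2$ is smooth and even in $v$. It therefore equals $e^{\omega(u)}(|v|^2+S(u,v))$, where $S$ is smooth and vanishes to fourth order at $v=0$. So $h$ is a smooth function minus $\frac12\log(1+S/|v|^2)$. The derivatives of order $k$ of $S/|v|^2$ are $O(|v|^{2-k})$, which proves \eqref{eq:A}.

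For a nonzero neutral $\sigma$ with $L^2$ density, Frullani's integral gives
\begin{equation}\label{eq:positive}
(\sigma,g\sigma)=\int_0^\infty\frac{dt}{2t}\iint e^{-t|x-y|^2}d\sigma(x)\,d\sigma(y)>0\,,
\end{equation}
since the Gaussian kernel is strictly positive definite.

The completion of these $\sigma$ in the norm $(\sigma,G\sigma)^{1/2}$ is the neutral subspace of $H^{-1}(M)$. The derivatives of $h$ of order at most three are $O(1/d)$, so Schur's test shows that $h$ maps $H^{-1}$ boundedly into $H^2$. Hence the form $g$ is represented on this subspace by the identity plus a compact operator, and it is nonnegative by \eqref{eq:positive}. If (S) failed, there would be a null vector $\sigma\ne0$, i.e., $G\sigma+h\sigma$ would be constant. Then $G\sigma\in H^2$ and $\sigma\in L^2$, contradicting \eqref{eq:positive}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:TUE}]
The density \eqref{eq:TUE} is \eqref{eq:gas} for the chordal interaction on the Clifford torus, with $V=0$. Lemma~\ref{lem:chordal} gives (A) and (S). By uniqueness and translation invariance $\mu$ is uniform, so $\zeta_\mu=0$ and $q_\mu=b=1/\pi$. Every point is thus a bulk point. In flat coordinates $\omega=0$, and \eqref{eq:eps} becomes $\varepsilon_N=(\log N)^C/N$.

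We use Lemma~\ref{lem:good} with $A=3$ and Propositions~\ref{prop:rigid} and \ref{prop:local}. They allow us to couple the TUE with the Ginibre process so that the two agree on $|w|\le\log N$ with probability $1-O(\varepsilon_N)$.

The unit disk in $w$ contains one TUE particle on average. For measurable $f$ with $|f|\le1$, translation invariance therefore gives
\[
\int f\,dP^{(N)}_{\rm TUE}=\mathbb E\sum_{|w(x_k)|<1}f(z_k)\,.
\]
Suppose that the coupling succeeds and that the disk $|w|\le\frac12\log N$ contains at least three points. Then the two nearest neighbors of every point in the unit disk lie in the coupled region, and this sum equals the one in \eqref{eq:P}. The number of Ginibre points in a disk of radius $R$ is a sum of independent Bernoulli variables with total mean $R^2$ \cite{HKPV}. So the second condition fails with probability at most $e^{-c\log^2N}$.

The two sums thus differ only on an event of probability $O(\varepsilon_N)$. By \eqref{eq:n}, the TUE sum has at most $C(\log N)^6$ terms, except on an event of probability at most $N^{-3}$, where it has at most $N$. The number of terms in the Ginibre sum has an exponential tail. The expectations therefore differ by $O((\log N)^C/N)$, uniformly in $f$.
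\end{proof}

\section{Summary}
\label{sec:summary}

We have shown that the distribution $P$ computed in \cite{DW} is the limit of the complex spacing ratios for every gas at $\beta=2$ that satisfies the regularity assumption (A). Within this class, neither the geometry of the surface nor the long-range part of the interaction affects the limit. For stable interactions the same is true of all local correlation functions at bulk points and regular edge points. In particular, the toric unitary ensemble has the limit that was assumed in \cite{SRP}. It approaches this limit with an error of at most $(\log N)^C/N$, compared with the $1/\sqrt N$ observed for Ginibre matrices.

We have not determined the exact rate for the TUE, and we have not treated singular edge points. The method of Sec.~\ref{sec:local} is specific to $\beta=2$. It also does not cover the classes AI$^\dagger$ and AII$^\dagger$, whose joint densities are not given by pair interactions \cite{XCR,Kawabata}. It would be interesting to know whether their local statistics are equally insensitive to an added pair interaction.

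\end{document}
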